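# LOGARITHMIC CAPACITY AND LOCAL RATES OF CONVERGENCE IN WICKSELL'S PROBLEM

Claude

*Autonomous unpublished manuscript*

In Wicksell's problem the size distribution is recovered from a decreasing function $V$, whose value at a point $x_0$ has minimax rate $n^{-1/2}\sqrt{\log n}$. For $x_0>0$, $V(x_0)>0$ and observations with a bounded density, we determine the best rate at each individual $V$, as measured by the hardest two-point problem or by the shortest uniformly valid confidence interval. This rate is given by a Wiener series of logarithmic capacities, and it equals $n^{-1/2}$ exactly when the series converges for a set carrying the distribution. The isotonic estimator can miss it by a factor $\sqrt{\log n}$. Every estimator misses it by nearly this factor, along a subsequence, at some infinitely differentiable $V$.

**1. Introduction.** The corpuscle problem of Wicksell (1925) asks for the size distribution of spheres hidden in a solid, given the circles they leave on a plane cut. Let $F$ be the distribution function of the squared sphere radii, with $F(0)=0$ and finite mean radius $m_0=\int\sqrt x\,dF(x)$. Put $d\mu=(\pi/2m_0)\,dF$ and $V(x)=\mu((x,\infty))$, so that $F=1-V/V(0)$. The squared circle radii $Z_1,\dots,Z_n$ form a sample from the density $g=A\mu$, where

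$$A\mu(z)=\frac1\pi\int (x-z)_+^{-1/2}\,d\mu(x),\qquad z\ge0,$$

and $y_+^{-1/2}=0$ for $y\le0$. Let $\mathscr V$ be the class of all such $V$. It corresponds to the finite measures $\mu$ on $(0,\infty)$ with $\int\sqrt x\,d\mu=\pi/2$. We work in the model

$$\mathscr V_M=\{V\in\mathscr V:\|g\|_\infty\le M\}.$$

The naive estimator $V_n(x)=n^{-1}\sum_i(Z_i-x)_+^{-1/2}$ is unbiased for $V(x)$. The isotonic estimator $\hat V_n$ is the right derivative of the concave majorant of $x\mapsto\int_0^xV_n$.

Groeneboom and Jongbloed (1995) proved a minimax lower bound of order $n^{-1/2}\sqrt{\log n}$ for $V(x_0)$. They showed that $\hat V_n(x_0)$ has this rate, with limiting variance $g(x_0)/2$, if $F$ has a positive continuous density near $x_0>0$. Golubev and Levit (1998) found efficient estimators for Hölder classes. Gili, Jongbloed and van der Vaart (2023) showed that $\hat V_n$ adapts to the local Hölder exponent, which affects the constant but not the rate. The same authors (2024) obtained the rate $n^{-1/2}$ when $F$ is constant near $x_0$.

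We ask what can be achieved at an arbitrary $V_0$. Following Cai, Low and Xia (2013) and Cai and Low (2015), we use two measures of local difficulty. The first is

$$R_n(V_0)=\sup_{V_1\in\mathscr V_M}\ \inf_{T_n}\ \max_{i=0,1}E_{V_i}|T_n-V_i(x_0)|.$$

The second, $L_n(V_0)$, is the infimum of the expected length under $V_0$ of confidence intervals for $V(x_0)$ with coverage at least $1-\tau$ throughout $\mathscr V_M$. Here $\tau\in(0,\frac12)$ is fixed.

The answer involves logarithmic capacity, denoted by $\operatorname{cap}$. Consider the shells $D_k=\{x:2^{-k-1}<|x-x_0|\le2^{-k}\}$. For a Borel set $S$ let

$$\gamma_k(S)=\left(\log\frac{2^{2-k}}{\operatorname{cap}(S\cap D_k)}\right)^{-1},\qquad W(S)=\sum_{k\ge0}\gamma_k(S),$$

with $\gamma_k(S)=0$ if the capacity vanishes. Define

$$\rho_n(V)=\inf_S\left\{\sqrt{\frac{1+W(S)}n}+\mu(S^c)\right\}.\tag{1}$$

Capacity enters through the classical identity

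$$\int_0^{x\wedge y}\frac{dz}{\sqrt{(x-z)(y-z)}}=\log\frac{(\sqrt x+\sqrt y)^2}{|x-y|},\tag{2}$$

which turns Fisher information into logarithmic energy.

First, in Sections 2 and 3 we prove that

$$R_n(V_0)\asymp L_n(V_0)\asymp\rho_n(V_0)$$

whenever $x_0>0$, $V_0(x_0)>0$ and $\|g_0\|_\infty<M$. The familiar factor $\log n$ is thus a count of shells. The rate is $n^{-1/2}$ if and only if $\mu_0$ is carried by a set with $W(S)<\infty$. Series of this kind occur in the Wiener criterion for minimal thinness [Lelong-Ferrand (1949)].

Second, the local growth of $V$ does not determine the rate. Section 4 gives a family on which the isotonic estimator always has its usual rate and normal limit, while $n\rho_n^2$ ranges from $\log n$ through its smaller powers and $\log\log n$ down to $1$. At the members with a faster local rate the isotonic estimator can be improved, at a uniformly negligible cost elsewhere in $\mathscr V_M$.

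Third, this improvement is tailored to the distribution at which it is made, and Section 5 shows that no estimator attains $\rho_n$ everywhere. This differs from monotone regression, where one procedure attains the corresponding local bounds at all functions [Cator (2011), Cai, Low and Xia (2013)].

Section 6 treats $V(0)$ and the mean radius. We do not determine exact constants, and the bound on $g$ excludes atoms of $F$.

Our use of two-point problems follows Donoho and Liu (1991). Lemma 1 is a constrained energy problem of the type studied by Dragnev and Saff (1997), and Lemma 3 is a form of a classical comparison of capacities. Section 5 uses the second moment method [Ingster and Suslina (2003)], applied to linear functionals by Cai and Low (2004). That two-point rates may be unattainable was shown for location estimation by Compton and Valiant (2025).

**2. A local lower bound on the rate of convergence.** Until Section 6 we take $x_0>0$. Subscripts on $V$, $\mu$ and $g$ go together, and $\|\nu\|$ is the total variation of a measure $\nu$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $k$. Let $k_0\ge0$ be the least integer with $\delta=2^{-k_0}\le x_0/4$.

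Since $\pi g(z)\ge\mu((z,b])/\sqrt{b-z}$, every $V\in\mathscr V_M$ satisfies

$$\mu(J)\le\pi M|J|^{1/2}\quad\text{for all intervals }J.\tag{3}$$

We recall some facts from Ransford (1995), Chapters 3–5. The capacity of a Borel set is the supremum of $\exp\iint\log|x-y|\,d\omega\,d\omega$ over probability measures $\omega$ with compact support in the set. It is continuous along increasing sequences of Borel sets and decreasing sequences of compact sets. An interval $J$ has capacity $|J|/4$. A compact set $E$ of positive capacity carries an equilibrium probability measure $\omega$ with

$$\int\log\frac1{|x-y|}\,d\omega(y)\le\log\frac1{\operatorname{cap}E}\quad\text{for all }x.$$

If $E$ is a finite union of nondegenerate intervals, this potential is continuous and equality holds on $E$.

Let $\ell_k(x,y)=\log(2^{2-k}/|x-y|)$, which is at least $\log2$ for $x,y\in\bar D_k$. Put

$$I_k(\nu,\nu')=\iint_{D_k\times D_k}\ell_k\,d\nu\,d\nu',\qquad I_k(\nu)=I_k(\nu,\nu).$$

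For a positive measure $\nu$ we have

$$\gamma_k(S)\ge\|\nu\|^2/I_k(\nu)\quad\text{if $\nu\neq0$ is carried by }S\cap D_k,\tag{4}$$

$$\gamma_k(S)\le\|\nu\|/t\quad\text{if }\int\ell_k(x,y)\,d\nu(y)\ge t>0\text{ on }S\cap D_k.\tag{5}$$

Here (4) follows from the definition of capacity. For (5), integrate the hypothesis against the equilibrium measure of a compact subset of $S\cap D_k$.

Since $\gamma_k\le1$, the choice $S=\{|x-x_0|>1/n\}$ and (3) give

$$n^{-1/2}\le\rho_n(V)\le Cn^{-1/2}\sqrt{\log n},\qquad V\in\mathscr V_M,\ n\ge2.\tag{6}$$

THEOREM 1. *Let $x_0>0$, and let $V_0\in\mathscr V$ satisfy $V_0(x_0)>0$ and $\|g_0\|_\infty<M$. Then, for some $c>0$ and all large $n$,*

$$R_n(V_0)\ge c\rho_n(V_0)\quad\text{and}\quad L_n(V_0)\ge c\rho_n(V_0).$$

PROOF. Write $\rho_n=\rho_n(V_0)$. For every small fixed $\theta>0$ we shall find $V_1\in\mathscr V_M$, depending on $n$, such that

$$d:=|V_1(x_0)-V_0(x_0)|\ge c\theta\rho_n,\qquad\int\frac{(g_1-g_0)^2}{g_0}\le\frac{C\theta^2}n.\tag{7}$$

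The laws of the two samples are then at total variation distance at most $\epsilon=(e^{C\theta^2}-1)^{1/2}$. Hence $R_n(V_0)\ge d(1-\epsilon)/2$. Under $V_0$, a valid confidence interval contains both values with probability at least $1-2\tau-\epsilon$, so $L_n(V_0)\ge d(1-2\tau-\epsilon)$. Thus (7) proves the theorem.

Suppose first that $\rho_n\le C_0n^{-1/2}$, where $C_0$ is any fixed constant. The restriction of $\mu_0$ to $(x_0,\infty)$ is nonzero and has no atoms. There is therefore a bounded function $a$, vanishing on $[0,x_0]$, with $\int a\sqrt x\,d\mu_0=0$ and $\int a\,d\mu_0\ne0$. The measure

$$\mu_1=(1+\theta n^{-1/2}a)\mu_0\tag{8}$$

has $|g_1-g_0|\le\theta n^{-1/2}\|a\|_\infty g_0$ and satisfies (7).

For the remaining case choose $k_1\ge k_0$ with $V_0(x_0+2^{-k_1})>0$. Then

$$g_0\ge c\quad\text{on }[0,x_0+2^{-k_1}].\tag{9}$$

We use two lemmas, whose proofs are in the Appendix. Both also hold for $x_0=0$, with $k_0=0$.

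LEMMA 1. *There is a constant $C_0$ with the following property. If $\rho_n>C_0n^{-1/2}$, some positive measure $\nu\le\mu_0$, carried by the shells with $k_1\le k\le\log_2n$, satisfies $\|\nu\|=\rho_n/8$ and $\sum_kI_k(\nu)\le1/n$.*

LEMMA 2. *Let $k$ range over a finite set of integers $k\ge k_0$ that are congruent modulo $3$. Let $\Delta_k,\Delta_k'$ be signed measures on $D_k\cap(0,\infty)$, with sums $\Delta,\Delta'$. If $x_0>0$, assume that $\int\sqrt x\,d\Delta_k=\int\sqrt x\,d\Delta_k'=0$. Then, with $C$ depending only on $x_0$,*

$$\int_0^\infty|A\Delta|\,|A\Delta'|\le C\sum_k\left\{I_k(|\Delta_k|,|\Delta_k'|)+\|\Delta_k\|^2+\|\Delta_k'\|^2\right\}.$$

Take $\nu$ from Lemma 1. Restrict it to one side of $x_0$ and to one residue class of $k$ modulo 3, keeping mass at least $\rho_n/48$. Let $\nu_k$ be its part in $D_k$. Since $\ell_k\ge\log2$, we have $\sum_k\|\nu_k\|^2\le C/n$.

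We move this mass across $x_0$. Let $\tilde\nu_k$ be the multiple of Lebesgue measure on the opposite half of $D_k$ for which $\int\sqrt x\,d\tilde\nu_k=\int\sqrt x\,d\nu_k$. Its mass lies between $\|\nu_k\|/2$ and $2\|\nu_k\|$. Set

$$\mu_1=\mu_0+\theta\sum_k(\tilde\nu_k-\nu_k).$$

Then $V_1\in\mathscr V$ and $d\ge\theta\rho_n/96$. By the Cauchy–Schwarz inequality,

$$g_1-g_0\le C\theta\sum_{k\le\log_2n}2^{k/2}\|\nu_k\|\le C\theta,$$

so $V_1\in\mathscr V_M$ for small $\theta$.

The $\ell_k$-potential of $\tilde\nu_k$ is at most $C\|\nu_k\|$, so $I_k(\nu_k+\tilde\nu_k)\le CI_k(\nu_k)$. Lemma 2 gives $\int(g_1-g_0)^2\le C\theta^2/n$. Since $g_1=g_0$ beyond $x_0+2^{-k_1}$, (7) follows from (9). □

**3. Attaining the bound.** We bracket $V(x_0)$ between the expectations of two weighted averages of the naive estimator. The weights are adapted to $V_0$, but the bracket is valid for every $V$.

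THEOREM 2. *Let $x_0>0$, $V_0\in\mathscr V_M$ and $\rho_n=\rho_n(V_0)$. Then $R_n(V_0)\le C\rho_n$ and $L_n(V_0)\le C\rho_n$. Moreover, for every estimator $T_n$ there is an estimator $T_n'$ such that*

$$E_{V_0}|T_n'-V_0(x_0)|\le C\rho_n$$

*and*

$$E_V|T_n'-V(x_0)|\le E_V|T_n-V(x_0)|+C\rho_n\quad\text{for all }V\in\mathscr V_M.$$

*The constant $C$ depends only on $x_0$, $M$ and $\tau$.*

PROOF. Let $u$ be a Lipschitz function that vanishes on $(-\infty,0]$ and is eventually constant. Define

$$H(u)=\int u'V_n=\frac1n\sum_{i=1}^n\psi_u(Z_i),\qquad\psi_u(z)=\int u'(x)(z-x)_+^{-1/2}\,dx.$$

By Fubini's theorem, $E_VH(u)=\int u\,d\mu$. Write

$$[w]^2=\iint\frac{(w(x)-w(y))^2}{(x-y)^2}\,dx\,dy=\int|t|\,|\hat w(t)|^2\,dt,$$

where $\hat w(t)=\int e^{itx}w(x)\,dx$. The Fourier transform of $x_+^{-1/2}$ has modulus $\sqrt{\pi/|t|}$. Hence, for Lipschitz $w$ with compact support,

$$\int\psi_w^2=\tfrac12[w]^2.\tag{10}$$

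The next lemma is proved in the Appendix.

LEMMA 3. *Let $E$ be a compact subset of the right half of $D_k$, and let $\epsilon>0$. There is a smooth function $v$ with values in $[0,1]$ and support in $(x_0,x_0+2^{1-k})$ such that $v=1$ on $E$ and $[v]^2\le C(\gamma_k(E)+\epsilon)$. The constant $C$ is absolute.*

Choose $S$ for which the expression in (1) is at most $2\rho_n$. By inner regularity, choose compact subsets of finitely many of the sets $S\cap D_k$, $k\ge k_0$, whose union $E$ satisfies

$$\mu_0([x_0-\delta,x_0+\delta]\setminus E)\le3\rho_n.$$

Apply Lemma 3 to their parts to the right of $x_0$, with values of $\epsilon$ summing to at most 1. The maximum $v$ of the resulting functions $v_k$ satisfies

$$[v]^2\le\sum_k[v_k]^2\le C(1+W(S)).$$

Fix a smooth nondecreasing $\chi$ that is 0 up to $x_0$ and 1 from $x_0+\delta$ on. Put $u^-=\chi+(1-\chi)v$. The function $\psi_\chi$ is bounded. Also $[(1-\chi)v]^2\le2[v]^2+C$, because $\chi$ is bounded and Lipschitz and $\int v^2\le2\delta$. By (10),

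$$\operatorname{Var}_VH(u^-)\le C(1+W(S))/n\le C\rho_n^2,\qquad V\in\mathscr V_M.\tag{11}$$

Construct $\tilde u$ in the same way from the reflection of $E$ in $x_0$, and put $u^+(x)=1-\tilde u(2x_0-x)$. Then (11) also holds for $u^+$.

We have $0\le u^-\le1_{(x_0,\infty)}\le u^+\le1$. The functions $u^-$ and $u^+$ agree on $E$ and outside $[x_0-\delta,x_0+\delta]$. With $H^\pm=H(u^\pm)$ it follows that

$$E_VH^-\le V(x_0)\le E_VH^+\ \text{ for all }V,\qquad E_{V_0}(H^+-H^-)\le3\rho_n.\tag{12}$$

By Chebyshev's inequality, $[H^--C\rho_n,H^++C\rho_n]$ is a valid confidence interval for large $C$. Its expected length under $V_0$ is $O(\rho_n)$, which bounds $L_n(V_0)$.

To bound $R_n(V_0)$, suppose that $d=V_1(x_0)-V_0(x_0)\ge0$; for the other sign use $H^-$. If $d\le12\rho_n$, report $V_0(x_0)$. Otherwise report $V_1(x_0)$ when $H^+>V_0(x_0)+d/2$, and $V_0(x_0)$ when not. Both error probabilities are at most $C\rho_n^2/d^2$, so the risk is at most $C\rho_n$.

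Finally, let $T_n'$ be the median of $H^-$, $T_n$ and $H^+$. It lies between $H^-$ and $H^+$, which gives the bound at $V_0$. It also satisfies

$$\min(T_n,H^+)\le T_n'\le\max(T_n,H^-).$$

Together with (11) and (12), this gives the bound at every $V\in\mathscr V_M$. □

COROLLARY 1. *Under the conditions of Theorem 1, $R_n(V_0)\asymp L_n(V_0)\asymp\rho_n(V_0)$. This rate is $n^{-1/2}$ if $\mu_0$ is carried by a Borel set $S$ with $W(S)<\infty$. Otherwise $\sqrt n\,\rho_n(V_0)\to\infty$.*

PROOF. Only the last assertion remains. If $\liminf\sqrt n\,\rho_n<\infty$, there are sets $S_i$ with $W(S_i)\le C$ and $\mu_0(S_i^c)\le2^{-i}$. The increasing union $S=\bigcup_j\bigcap_{i\ge j}S_i$ carries $\mu_0$. Continuity of capacity gives $W(S)\le C$. □

COROLLARY 2. *Let $V\in\mathscr V_M$, and suppose that $\mu([x_0-t,x_0+t])\asymp t^\beta$ as $t\downarrow0$, for some $\beta>0$. Then $n\rho_n(V)^2\ge c\log\log n$ for large $n$. If also $\mu(J)\le C|J|^\beta$ for all intervals $J$ near $x_0$, then $n\rho_n(V)^2\asymp\log n$.*

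PROOF. Let

$$P_k=\sup_{x\in D_k}\int_{D_k}\ell_k(x,y)\,d\mu(y)=\sup_{x\in D_k}\int_0^{2^{2-k}}\mu(D_k\cap[x-s,x+s])\,\frac{ds}s.$$

By (4),

$$\gamma_k(S)\ge\mu(S\cap D_k)/P_k.\tag{13}$$

The growth condition implies that, for small $c$, the indices $k$ with $\mu(D_k)\ge c2^{-k\beta}$ have bounded gaps. Let $S$ attain (1) within a factor 2. By (6), for large $n$ it contains half the mass of each such shell with $k\le(\log_2n)/(3\beta)$.

By (3), the mass in the integrand of $P_k$ is at most $C\min(2^{-k\beta},\sqrt s)$. Hence $P_k\le Ck2^{-k\beta}$ for $k\ge1$, and $\gamma_k(S)\ge c/k$ on these shells. Under the additional condition, $P_k\le C2^{-k\beta}$ and $\gamma_k(S)\ge c$. Summation and (6) finish the proof. □

The second part covers a positive continuous density. It also covers the Cantor distribution at every point of its support, so a support of Lebesgue measure zero need not improve the rate.

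**4. The isotonic estimator.** Fix $V_*\in\mathscr V$ such that $\|g_*\|_\infty<M$ and $\mu_*$ has a smooth density with compact support in $(x_0+1,\infty)$. A large dilation of any smooth distribution with compact support in $(0,\infty)$ will do.

For $\alpha>0$ let

$$t_j=\exp(-j^\alpha),\qquad p_j=t_j-t_{j+1}.$$

For $j\ge j_0$, spread mass $p_j$ uniformly over each of the two intervals $x_0\pm(t_j-p_j^{3/2},t_j)$, which we call clusters. Add the multiple of $\mu_*$ that makes $\int\sqrt x\,d\mu=\pi/2$, and call the resulting function $V_\alpha$.

Each cluster contributes to $g_\alpha$ a continuous function bounded by $p_j^{1/4}$. So, for large $j_0$, the density $g_\alpha$ is continuous and $V_\alpha$ satisfies the conditions of Theorem 1. For $j\ge j_0$ we also have

$$t_{j+1}\le|V_\alpha(x_0\pm t)-V_\alpha(x_0)|\le t_j\quad\text{if }t_{j+1}\le t\le t_j.\tag{14}$$

In particular, if $\alpha<1$, then $V_\alpha$ is differentiable at $x_0$ with derivative $-1$.

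THEOREM 3. *Let $x_0>0$. For every $\alpha>0$, under $V_\alpha$,*

$$\sqrt{\frac n{\log n}}\,\big(\hat V_n(x_0)-V_\alpha(x_0)\big)\to_{\mathscr D}\mathscr N\big(0,\tfrac12g_\alpha(x_0)\big),$$

*whereas*

$$n\rho_n(V_\alpha)^2\asymp\begin{cases}\log n,&\alpha\le\frac12,\\(\log n)^{1/\alpha-1},&\frac12<\alpha<1,\\\log\log n,&\alpha=1,\\1,&\alpha>1.\end{cases}$$

PROOF. The first assertion follows from (14) and the next lemma, which is proved in the Appendix. The lemma gives the limit of Groeneboom and Jongbloed (1995) under a weaker growth condition.

LEMMA 4. *Let $x_0>0$ and $V(x_0)>0$. Let $g$ be bounded, and continuous at $x_0$. If $|V(x_0\pm t)-V(x_0)|=t^{1+o(1)}$ as $t\downarrow0$, then $\sqrt{n/\log n}\,(\hat V_n(x_0)-V(x_0))$ converges in distribution to $\mathscr N(0,g(x_0)/2)$.*

For the upper bounds on $\rho_n$, let $S$ consist of $(x_0+1,\infty)$ and the clusters with $t_j\ge n^{-1/2}$. Then $\mu_\alpha(S^c)\le2n^{-1/2}$.

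A cluster with index $j$ meets at most two shells, for which $2^{-k}\asymp t_j$. Its length is at most $t_j^{3/2}$, so each of its pieces has $\gamma_k\le Cj^{-\alpha}$. In each shell, add the equilibrium measures of the closures of the pieces, weighted by their values of $\gamma_k$. The $\ell_k$-potential of this sum is at least 1 on $S\cap D_k$. By (5),

$$W(S)\le C\sum_{j:\,j^\alpha\le(\log n)/2}j^{-\alpha}.$$

Together with (6), this gives all four upper bounds.

The lower bound follows from (6) for $\alpha>1$ and from Corollary 2 for $\alpha=1$. Let $\alpha<1$ and let $k$ be large. Then $\mu_\alpha(D_k)\asymp2^{-k}$, and the clusters meeting $D_k$ have masses comparable to $p=2^{-k}k^{1-1/\alpha}$. By (14) and the value of the density on the clusters,

$$\mu_\alpha(D_k\cap[x-s,x+s])\le C\min(s+p,\ sp^{-1/2}).$$

Thus $P_k\le C(2^{-k}+kp)$. As in Corollary 2, a nearly optimal $S$ contains half the mass of $D_k$ for $k\le(\log_2n)/3$. By (13), $\gamma_k(S)\ge c\min(1,k^{1/\alpha-2})$ for these $k$. Summing gives the result. □

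For $\alpha>\frac12$, Theorem 2 turns $\hat V_n(x_0)$ into an estimator with a strictly faster rate at $V_\alpha$. Its risk exceeds that of $\hat V_n(x_0)$ by at most $o(n^{-1/2}\sqrt{\log n})$, uniformly over $\mathscr V_M$. So, unlike Hodges' estimator, it pays no first-order price at nearby distributions.

**5. Impossibility of adaptation.** The average of $V_n$ over $[x_0,x_0+1/n]$ has risk $O(n^{-1/2}\sqrt{\log n})$ uniformly on $\mathscr V_M$. Indeed, its bias is controlled by (3), and its summands are at most $2\min(\sqrt n,(Z_i-x_0)_+^{-1/2})$. Hence one estimator comes within a factor of order $\sqrt{\log n}$ of $\rho_n$ everywhere. We show that this factor cannot be reduced.

Let $\mathscr T$ be the class of infinitely differentiable $V\in\mathscr V$ with $\|g\|_\infty<M$, $V(x_0)>0$ and $W(\operatorname{supp}\mu)\le1$. On this class $\rho_n(V)\le\sqrt{2/n}$.

THEOREM 4. *Let $x_0>0$.*

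(i) *We have*

$$\liminf_{n\to\infty}\sqrt{\frac n{\log n}}\ \inf_{T_n}\sup_{V\in\mathscr T}E_V|T_n-V(x_0)|>0.$$

(ii) *For every sequence of estimators $T_n$ and every sequence $\epsilon_n\downarrow0$, there is a fixed $V\in\mathscr T$ such that*

$$\limsup_{n\to\infty}\mathbb P_V\Big\{|T_n-V(x_0)|\ge\epsilon_nn^{-1/2}\sqrt{\log n}\Big\}=1.$$

The idea is to hide one narrow bump in each of many shells. The bumps have little capacity, but their unknown positions make them indistinguishable from diffuse mass.

LEMMA 5. *Let $V_0$ be as in Theorem 1, let $k_1\ge k_0$ satisfy $V_0(x_0+2^{-k_1})>0$, and fix an integer $N\ge1$ and $\eta\in(0,1)$. There are constants $c,C$ such that, for all large $n$ and every $T_n$, some $V\in\mathscr V$ with $\mu=(1-m)\mu_0+\nu$ has the following properties.*

(a) *$0<m\le Cn^{-1/2}\sqrt{\log n}$, and $\nu$ has a smooth nonnegative density whose derivatives of orders $0,\dots,N$ are bounded by $Cn^{-1/4}$.*

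(b) *The support of $\nu$ lies in finitely many shells $D_k$ with $k\ge k_1$, and $W(\operatorname{supp}\nu)\le\eta$.*

(c) *$\mathbb P_V\{|T_n-V(x_0)|\ge cn^{-1/2}\sqrt{\log n}\}\ge1-\eta$.*

PROOF. Fix an integer $q\ge2/\eta$. For small constants $a,b>0$ put

$$w=n^{-1/(4N+4)},\qquad K=q\lfloor b\log n\rfloor,\qquad p=\frac a{\sqrt{nK}},\qquad m=Kp.$$

We use the shells with indices $k(i)=k_1+3i$, $1\le i\le K$. Choose $b$ so small that, for large $n$, we have $2^{-k(K)}\ge\sqrt w$ and $2K/\log(1/w)\le\eta$.

Let $Y_i$ be independent and uniform on $2^{-k(i)}[\frac58,\frac78]$. Under hypothesis $l\in\{0,\dots,q\}$, put $X_i=x_0+Y_i$ for $i\le lK/q$, and $X_i=x_0-Y_i$ otherwise. Fix a smooth probability density $\phi$ with support $[-1,1]$. Let $\phi_i(x)=w^{-1}\phi((x-X_i)/w)$ and $\lambda(x)=\pi/(2\sqrt x)$, and define

$$d\nu=p\lambda(x)\sum_{i=1}^K\phi_i(x)\,dx.$$

Every realization gives $V\in\mathscr V$. For large $n$ the support of $\phi_i$ lies in $D_{k(i)}$ and has $\gamma_{k(i)}\le2/\log(1/w)$, which gives (b). Property (a) holds because $pw^{-N-1}\le n^{-1/4}$. Since $\sum_i2^{-k(i)}\le1$, we also have

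$$V(x_0)=s_l+O(p),\qquad s_l=(1-m)V_0(x_0)+\frac lq\,m\lambda(x_0).\tag{15}$$

Let $\bar g$ be the density obtained by replacing each $\phi_i$ by the uniform density on $D_{k(i)}$. Let $\bar Q$ be the law of a sample from $\bar g$, and let $Q_l$ be the law of the sample under hypothesis $l$, averaged over the $Y_i$. Write $\tilde g,\tilde\phi_i$ for an independent copy of $g,\phi_i$. Then

$$\int\Big(\frac{dQ_l}{d\bar Q}\Big)^2d\bar Q=E\Big(1+\int\frac{(g-\bar g)(\tilde g-\bar g)}{\bar g}\Big)^n.$$

The factor $\lambda$ ensures the cancellation required in Lemma 2. The uniform densities have bounded $\ell_k$-potentials, and $\bar g\ge g_0/2$. By Lemma 2 and (9), the right side is at most

$$E\exp\Big\{Ca^2\Big(1+\frac1K\sum_{i=1}^KI_{k(i)}(\phi_i,\tilde\phi_i)\Big)\Big\}.$$

By Jensen's inequality this is at most

$$\frac{e^{Ca^2}}K\sum_{i=1}^K\iint\Big(\frac{2^{2-k(i)}}{|x-y|}\Big)^{Ca^2}E\phi_i(x)\,E\phi_i(y)\,dx\,dy.$$

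The probability density $E\phi_i$ is carried by $D_{k(i)}$ and bounded by $2^{k(i)+2}$. With exponent $\frac12$ in place of $Ca^2$, each double integral is therefore bounded by an absolute constant $C_1$. For $Ca^2\le\frac12$, Hölder's inequality bounds the whole expression by $(eC_1^2)^{Ca^2}$. We can thus fix $a$ so small that every $Q_l$ is within total variation distance $\eta/2$ of $\bar Q$.

The $q+1$ events $G_l=\{|T_n-s_l|<m\lambda(x_0)/(2q)\}$ are disjoint. For some $l$ we have $\bar Q(G_l)\le\eta/2$, and hence $Q_l(G_l)\le\eta$. Some realization $V$ of that hypothesis then has $\mathbb P_V(G_l)\le\eta$. Outside $G_l$, (15) gives $|T_n-V(x_0)|\ge m\lambda(x_0)/(4q)$ for large $n$. Since $m=a\sqrt{K/n}$, this is (c). □

PROOF OF THEOREM 4. By (a) and (b), $\|A\nu\|_\infty\le Cn^{-1/4}$. Lemma 5 with $V_0=V_*$ and $\eta=\frac12$ therefore produces elements of $\mathscr T$ for large $n$. This proves (i).

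For (ii), start from $V^{(0)}=V_*$. At stage $j$ apply Lemma 5 to $V^{(j-1)}$, with $N=j$, $\eta=2^{-j}$ and $k_1$ beyond all shells used so far. Let $c_j\le1$ be the constant in (c), and denote the outcome at sample size $n_j$ by $V^{(j)},m_j,\nu_j$.

By (a), we can take $n_j>n_{j-1}$ so large that the following hold:

- $\epsilon_{n_j}\le c_j/2$ and $m_j\le2^{-j}$;
- the density of $\nu_j$ has $C^j$-norm at most $2^{-j}$;
- $\|A\nu_j\|_\infty\le2^{-j-1}(M-\|g_*\|_\infty)$;
- $\|g^{(j)}-g^{(j-1)}\|_1+|V^{(j)}(x_0)-V^{(j-1)}(x_0)|\le2^{-j}c_i/n_i$ for all $1\le i<j$.

The densities of the measures $\mu^{(j)}$ converge with all their derivatives, and the limit defines an infinitely differentiable $V\in\mathscr V$. It has $\|g\|_\infty<M$ and $V(x_0)>0$. Different stages use different shells, so $W(\operatorname{supp}\mu)\le\sum_j2^{-j}=1$. Thus $V\in\mathscr T$.

The laws of $n_j$ observations under $V$ and $V^{(j)}$ differ by at most $2^{-j}$ in total variation. Also $|V(x_0)-V^{(j)}(x_0)|\le c_j/(2n_j)$. By (c), the probability in (ii) is at least $1-2^{1-j}$ at $n=n_j$. □

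Theorems 2 and 4 together show that every estimator can be improved.

COROLLARY 3. *Let $x_0>0$. For all estimators $T_n$ and all $\epsilon_n\downarrow0$ there are $V_0\in\mathscr T$ and estimators $T_n'$ with the following properties, under absolute error loss. At $V_0$ the risk of $T_n'$ is $O(n^{-1/2})$, while that of $T_n$ exceeds $\epsilon_nn^{-1/2}\sqrt{\log n}$ infinitely often. Throughout $\mathscr V_M$, the risk of $T_n'$ exceeds that of $T_n$ by at most $Cn^{-1/2}$.*

**6. The origin and the mean radius.** To pass from $V$ to $F$, or to estimate $m_0=\pi/(2V(0))$, one needs $V(0)$. If the radii have a known positive lower bound, then $H(u)$ with a fixed $u$ estimates $V(0)$ at rate $n^{-1/2}$. Without such knowledge the origin behaves differently from other points, since mass can be added near it without being removed nearby.

We now take $x_0=0$ and $k_0=0$. Let

$$\mathscr D(V_0)=\{V\in\mathscr V:\mu\le2\mu_0\}.$$

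In this model the possible sizes and an envelope for their frequencies are known.

THEOREM 5. *Let $x_0=0$, $V_0\in\mathscr V$ and $\|g_0\|_\infty<M$.*

(i) *For large $n$, both $R_n(V_0)$ and $L_n(V_0)$ are at least $cn^{-1/2}\sqrt{\log n}$.*

(ii) *We have*

$$\inf_{T_n}\sup_{V\in\mathscr D(V_0)}E_V|T_n-V(0)|\asymp\rho_n(V_0),$$

*and the same holds with $m_0$ in place of $V(0)$.*

PROOF. Choose $k_1$ as for (9). Let $\nu$ be a positive measure on $(0,\infty)$, carried by shells with $k_1\le k\le\log_2n$ in one residue class modulo 3, such that $\sum_kI_k(\nu)\le C/n$. Then

$$\sigma:=\frac2\pi\int\sqrt x\,d\nu\le\sum_k2^{-k/2}\nu(D_k)\le Cn^{-1/2}.$$

Consider $\mu_\pm=\mu_0\pm\theta(\nu-\sigma\mu_0)$. These measures satisfy $\int\sqrt x\,d\mu_\pm=\pi/2$. By Lemma 2 and (9),

$$\int\frac{(g_\pm-g_0)^2}{g_0}\le\frac{C\theta^2}n,\qquad|V_\pm(0)-V_0(0)|\ge\theta(\|\nu\|-Cn^{-1/2}).$$

For (i), spread mass $(n\log n)^{-1/2}$ uniformly over the positive half of each of these shells. Then $\|\nu\|\asymp n^{-1/2}\sqrt{\log n}$ and $\|A\nu\|_\infty\le C$. So $V_+\in\mathscr V_M$ for small $\theta$, and we conclude as in Theorem 1.

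For the lower bound in (ii), take $\nu$ from Lemma 1, restricted to a residue class with mass at least $\rho_n/24$. Then $V_-\in\mathscr D(V_0)$ satisfies (7) whenever $\sqrt n\,\rho_n$ exceeds a large constant. Otherwise use (8).

For the upper bound, use $H^-$ from Section 3. On $\mathscr D(V_0)\subset\mathscr V_{2M}$ its bias is at most $6\rho_n$ in absolute value, and its variance is at most $C\rho_n^2$.

Finally, choose $t$ with $\int_t^\infty\sqrt x\,d\mu_0\le\pi/8$. On $\mathscr D(V_0)$ we then have $\pi/(4\sqrt t)\le V(0)\le2V_0(0)$. On this interval the map from $V(0)$ to $m_0$ is bi-Lipschitz, so the two minimax risks have the same order. □

Groeneboom and Jongbloed (1995) remarked that the rate $n^{-1/2}$ seems in general to be out of reach for the mean. Part (i) shows that, for $V(0)=\pi/(2m_0)$, the obstruction is present at every distribution with $\|g_0\|_\infty<M$. By part (ii) and the proof of Corollary 1, the mean radius can be estimated at rate $n^{-1/2}$ over $\mathscr D(V_0)$ exactly when $\mu_0$ is carried by a set with $W(S)<\infty$ at the origin. If we keep only the right-hand clusters in Section 4, the computation of $\rho_n$ is unchanged. All the rates of Theorem 3 therefore occur as minimax rates for the mean radius.

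## APPENDIX

PROOF OF LEMMA 1. Let $D$ be the union of the shells with $k_1\le k\le\log_2n$, and put $t=1/(n\rho_n)$. Maximize

$$2t\|\nu\|-\sum_kI_k(\nu)$$

over the measures $\nu=a\mu_0$ with $0\le a\le1_D$. By (3), each $\ell_k$ is square integrable on $D_k\times D_k$ for $\mu_0\otimes\mu_0$. The functional is therefore weakly continuous on a weakly compact subset of $L_2(\mu_0)$, and a maximizer $\nu$ exists. Let $m=\|\nu\|$.

For $x\in D_k$ put $U(x)=\int_{D_k}\ell_k(x,y)\,d\nu(y)$. The first-order conditions say that, $\mu_0$-almost everywhere on $D$, we have $U\ge t$ where $a<1$ and $U\le t$ where $a>0$. The second condition gives

$$\sum_kI_k(\nu)=\int U\,d\nu\le tm.$$

Consider

$$S=\{x\in D:U(x)\ge t\}\cup\{|x-x_0|>2^{-k_1}\}.$$

By (5), $W(S)\le k_1+m/t$. By the first condition and (3), $\mu_0(S^c)\le m+Cn^{-1/2}$. Substitution in (1) yields

$$\rho_n\le C'n^{-1/2}+\sqrt{m\rho_n}+m.$$

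Take $C_0=2C'$. Since $\sqrt{1/8}+1/8<1/2$, it follows that $m\ge\rho_n/8$. The measure $\rho_n\nu/(8m)$ has the required mass, and its energy is at most $t\rho_n/8\le1/n$. □

PROOF OF LEMMA 2. Write $r=2^{-k}$, and put

$$B_k=\{z\ge0:r/4<|z-x_0|\le2r\},\qquad h_k(z)=r(r+|z-x_0|)^{-3/2}.$$

The sets $B_k$ are disjoint for the indices under consideration. We claim that

$$|A\Delta_k|\le f_k+C\|\Delta_k\|h_k,\qquad\text{where }f_k=1_{B_k}A|\Delta_k|.\tag{16}$$

This is clear on $B_k$. For $z>x_0+2r$ the left side vanishes. For $|z-x_0|\le r/4$, use $|x-z|\ge r/4$ on $D_k$.

The remaining case, $0\le z<x_0-2r$, occurs only if $x_0>0$. Here $\pi A\Delta_k(z)$ is the integral of $x\mapsto(x(x-z))^{-1/2}$ against $\sqrt x\,d\Delta_k$, which has total mass zero. On $[x_0-r,x_0+r]$ this function has Lipschitz constant at most $C(x_0-z)^{-3/2}$. This proves (16).

Next, $\int f_k\le C2^{-k/2}\|\Delta_k\|$, and $h_l\le C2^{k/2}2^{-|k-l|/2}$ on $B_k$. Also $\int h_k\le C2^{-k/2}$ and $h_k\le2^{k/2}$. Consequently,

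$$\int f_kh_l\le C2^{-|k-l|/2}\|\Delta_k\|,\qquad\int h_kh_l\le C2^{-|k-l|/2}.$$

Define $f_k'$ from $\Delta_k'$ in the same way. Then $f_kf_l'=0$ for $k\ne l$. Formula (2), with the origin moved to $x_0-2r$, gives

$$\int f_kf_k'\le\frac1{\pi^2}\iint\log\frac{12r}{|x-y|}\,d|\Delta_k|(x)\,d|\Delta_k'|(y)\le CI_k(|\Delta_k|,|\Delta_k'|).$$

Multiply the bounds (16) for $\Delta_k$ and $\Delta_l'$, integrate, and sum over $k$ and $l$. The result follows from $2\|\Delta_k\|\|\Delta_l'\|\le\|\Delta_k\|^2+\|\Delta_l'\|^2$. □

PROOF OF LEMMA 3. The seminorm $[\,\cdot\,]$ is invariant under translations and dilations, so we may take $x_0=0$ and $k=0$. Enlarge $E$ to a finite union of nondegenerate closed intervals in $[\frac12,1]$, increasing $\gamma=1/\log(4/\operatorname{cap}E)$ by at most $\epsilon$. If $\gamma\ge\frac1{20}$, a fixed smooth bump will do.

Otherwise let $\omega$ and $\omega'$ be the equilibrium measures of $E$ and $[\frac12,1]$. Consider the continuous function

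$$Q(x)=\gamma\int\log\frac1{|x-y|}\,d(\omega-\omega')(y).$$

On $E$ it equals $1-\gamma\log32>\frac23$. For $x\notin(\frac13,\frac32)$, the distances from $x$ to points of $[\frac12,1]$ differ by a factor of at most 4. Hence $Q(x)\le\gamma\log4<\frac13$ there.

The potential of $\omega'$ is constant on $[\frac12,1]$, so $\int Q\,d\omega'=0$. Since $\hat Q(t)=\gamma\pi(\hat\omega(t)-\hat\omega'(t))/|t|$, Parseval's identity gives

$$[Q]^2=2\pi^2\gamma\int Q\,d(\omega-\omega')\le2\pi^2\gamma.$$

The function $\min(1,(3Q-1)_+)$ equals 1 near $E$, vanishes outside $(\frac13,\frac32)$, and has seminorm at most $3[Q]$. Convolution with a sufficiently narrow smooth probability density gives $v$. □

PROOF OF LEMMA 4. Use the formula for $V_n$ on the whole line, and let $\xi(J)$ be the average of $V_n-EV_n$ over an interval $J$. It is the centered sample mean of $\kappa_J(Z_i)$, where

$$\kappa_J(z)=\frac1{|J|}\int_J(z-x)_+^{-1/2}\,dx\le2|J|^{-1/2}.$$

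Let $\zeta(r)$ be the centered sample mean of $(Z_i-x_0)^{-1/2}1\{Z_i>x_0+r\}$, and put $J_r=[x_0-r,x_0+r]$.

If $J'$ is one half of $J$, scaling shows that the $L_2$-distance between $\kappa_J$ and $\kappa_{J'}$ is bounded by an absolute constant. The same holds for $\kappa_{J_r}$ and the function defining $\zeta(r)$. Since $g$ is bounded, the maximum of $|\xi(J')-\zeta(r)|$ over the $2^i$ dyadic subintervals $J'$ of $J_r$ of generation $i$ has $L_2$-norm at most $C(1+i)2^{i/2}n^{-1/2}$.

Up to a null set, every subinterval of $J_r$ is a disjoint union of dyadic ones, with at most two from each generation. Summing with weights $C2^{-i}$ gives

$$E\sup\{|\xi(J)-\zeta(r)|^2:x_0\in J,\ r/2\le|J|\le r\}\le C/n.\tag{17}$$

Fix $\epsilon\in(0,\frac12)$, and put $h=n^{-1/2-\epsilon}$ and $h'=n^{-1/2+\epsilon}$. Symmetrization, followed by Doob's inequality conditionally on the ordered observations, gives

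$$E\sup_{h\le r\le2h'}|\zeta(r)-\zeta(h)|^2\le Cn^{-1}\log(2h'/h).$$

Combine this with (17), summed over dyadic $r\in[h,2h']$. The variable

$$\Gamma_n=\sup\{|\xi(J)-\zeta(n^{-1/2})|:x_0\in J,\ h\le|J|\le h'\}$$

then satisfies $E\Gamma_n^2\le C(1+\epsilon\log n)/n$, with $C$ independent of $\epsilon$. Similarly, (17) and $E\zeta(r)^2\le Cn^{-1}\log n$ for $r\ge h'$ show that, for fixed $K$,

$$\sup\{|\xi(J)|:x_0\in J,\ h'\le|J|\le K\}=O_p(n^{-1/2}\log n).\tag{18}$$

The slope of the concave majorant is given by

$$\hat V_n(x_0)=\inf_{0\le s\le x_0}\ \sup_{t>x_0}\ \frac1{t-s}\int_s^tV_n.$$

For an upper bound take $s=x_0-h$, and write $J=[s,t]$. For large $n$, the average of $V-V(x_0)$ over $J$ is at most $n^{-1/2}$.

If $|J|\ge h'$, half of $J$ lies beyond $x_0+h'/4$, and this average is at most $-\frac14n^{-1/2+\epsilon/2}$. If $|J|>K=16/V(x_0)^2$, the average of $V_n$ is less than $V(x_0)/2$. By (18), with probability tending to 1, no interval longer than $h'$ gives an average of $V_n$ above $V(x_0)+\zeta(n^{-1/2})$.

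For a lower bound take $t=x_0+h$ and argue symmetrically. Thus, with probability tending to 1,

$$|\hat V_n(x_0)-V(x_0)-\zeta(n^{-1/2})|\le\Gamma_n+n^{-1/2}.$$

Since $\epsilon$ is arbitrary, the left side is $o_p(n^{-1/2}\sqrt{\log n})$. The summands of $\zeta(n^{-1/2})$ are bounded by $n^{1/4}$, and their variance is asymptotic to $\frac12g(x_0)\log n$. Lindeberg's theorem completes the proof. □
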